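# A Dimension-Free Newton Method for Entropic-Regularized Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sinkhorn algorithm for entropic-regularized optimal transport (OT) converges at a rate that is independent of the problem size, but exponentially poor in the ratio $R$ of the largest cost to the regularization parameter. Wang & Qiu (2025) asked whether their sparse-plus-low-rank (SPLR) method and related second-order solvers also have dimension-independent rates. We show that SPLR does not, and that a Newton method with a different diagonal shift does, with an exponentially better dependence on $R$. It computes every entry of the optimal plan within a factor $e^{\pm\varepsilon}$ after at most $158R+226+\log_2\log_2(1/\varepsilon)$ linear solves, for all sizes and all marginals. The Hessian may be sparsified in all but the last $\lceil\log_2\log_2(1/\varepsilon)\rceil$ steps. Existing bounds for box-constrained Newton methods give order $R^2$ quadratic programs at best for this task. The proof rests on a form of self-concordance that uses the maximum principle in place of an inner product. It covers a class of nonlinear systems that includes matrix scaling and regularized stochastic games, and on this class the linear dependence on the size of the solution is optimal up to a doubly logarithmic factor.

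## 1. Introduction

Let $a\in\mathbb R^n$ and $b\in\mathbb R^m$ be positive probability vectors, $M\ge0$ a cost matrix, and $\eta>0$. Entropic-regularized OT is the problem

$$\min_{P\ge0,\ P\mathbf 1=a,\ P^T\mathbf 1=b}\ \langle P,M\rangle+\eta\sum_{i,j}P_{ij}(\log P_{ij}-1).\tag{1}$$

Put $R=\max_{i,j}M_{ij}/\eta$ and $K_{ij}=a_ib_je^{-M_{ij}/\eta}$. For $x=(u,v)\in\mathbb R^{n+m}$, define

$$T(x)_{ij}=K_{ij}e^{u_i-v_j},\qquad F(x)=\begin{bmatrix}T(x)\mathbf 1-a\\ b-T(x)^T\mathbf 1\end{bmatrix}.\tag{2}$$

The solution of (1) is $T^*=T(x^*)$, where $F(x^*)=0$. The vector $x^*$ is unique up to adding a constant. Up to an affine change of variables and a constant factor, $F$ is the gradient of the usual dual objective. The corresponding Hessian is

$$H(x)=\begin{bmatrix}\operatorname{diag}(T\mathbf 1)&-T\\-T^T&\operatorname{diag}(T^T\mathbf 1)\end{bmatrix}.$$

The Sinkhorn algorithm solves $F(x)=0$ at a linear rate that depends only on $R$ (Franklin & Lorenz, 1989; Carlier, 2022). The dependence is exponential. For uniform marginals on two points and $M_{ij}=\mathbf 1_{i\ne j}$, the local contraction factor is $\tanh^2(R/2)\approx1-4e^{-R}$.

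Newton-type methods are often much faster in experiments. One of them is the SPLR method of Wang & Qiu (2025), whose Hessian model is the sum of a sparsified Hessian, a rank-two term and a shift $\tau I$. Its proved rate involves the extreme eigenvalues of the Hessian over a level set, and so depends on $n$, $m$, $a$ and $b$. Wang and Qiu leave open whether SPLR or a related solver has a rate that depends on $R$ alone.

We find that the answer is decided by the shift, which plays only a numerical role in their analysis. The shift of SPLR prevents any dimension-independent rate. A shift that is weighted by the marginals and grows with $|x_i|$ gives an iteration count that is independent of the dimension and linear in $R$.

**Contribution** The results are as follows.

1. We solve (1) to entrywise relative accuracy $\varepsilon$ in $O(1+R+\log\log(1/\varepsilon))$ Newton steps, with absolute constants (Theorem 5.3). Each step is one linear system, with no line search and no constrained subproblem.
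2. We introduce a Newton decrement in the supremum norm and prove that it has a universal region of quadratic convergence (Theorem 3.3). This gives a bound of the form $O(D+\log(1/\delta))$ for general matrix scaling, where $D$ is the range of the logarithmic scaling factors and $\delta$ is the marginal error. In the known bounds for box-constrained Newton methods, these two terms are multiplied.
3. We prove two lower bounds. SPLR has no dimension-independent rate, even when $R=0$ (Theorem 6.1). On the general class of systems that we treat, every randomized method based on derivatives needs $\Omega(D/\log\log D)$ evaluations (Theorem 6.2).

**Notation** Inequalities, absolute values, products, quotients and scalar functions of vectors act entrywise. We write $\operatorname{osc}(x)=\max_ix_i-\min_ix_i$, and $\|\cdot\|$ denotes the Euclidean or operator norm. For OT, $N=n+m$ and $\mu=(a,b)\in\mathbb R^N$. Logarithms without a subscript are natural, and arithmetic is exact.

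## 2. Related Work

**Rates for the Sinkhorn algorithm** Beyond the results above, Chizat et al. (2024) obtain contraction rates that are polynomial in $\eta$ under regularity assumptions on the cost and the marginals. He (2026a) gives dimension-free bounds that avoid the extreme entries of the cost. The two-point example rules out a contraction rate polynomial in $R$ for general data.

**Newton-type solvers for OT** Brauer et al. (2017) apply the Newton method to the dual of (1). Tang et al. (2024), Tang & Qiu (2024) and Wang & Qiu (2025) sparsify the Hessian. Further solvers are developed by Kemertas et al. (2025), Pan et al. (2026) and Qiu (2026). We use the diagonal-preserving sparsification of Tang & Qiu (2024), including their row-wise and column-wise control of the deleted mass.

**Global complexity of Newton methods** The closest results are the box-constrained Newton methods of Cohen et al. (2017) and Allen-Zhu et al. (2017). The former reduces the objective gap by a factor $\varepsilon'$ with $O(D\log(1/\varepsilon'))$ box-constrained quadratic programs, where $D$ bounds a level set in the supremum norm. Its fast approximate oracle costs a further factor $\log N$. In the two-point example, entrywise accuracy is only implied by a gap of order $e^{-R}$, so this analysis gives order $R^2$ iterations at best.

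Methods that use only linear solves have been analyzed through generalized self-concordance (Bach, 2010; Marteau-Ferey et al., 2019; Doikov, 2023). Their bounds involve a Euclidean distance to the solution, which can be of order $R\sqrt N$. In a different direction, Chen et al. (2022) solve (1) in almost-linear time with dynamic graph data structures. Our subject is the number of Newton steps, and we do not claim to improve that running time.

**Sources of the techniques** The path-following scheme is modeled on Nesterov & Nemirovskii (1994), and Marteau-Ferey et al. (2019) follow a path of decreasing quadratic penalties. Cohen et al. (2017) use a hyperbolic cosine penalty with a fixed coefficient to bound level sets. Comparison arguments for nonlinear systems go back to Rheinboldt (1970). Lemma 3.2 is a discrete relative of the bounded-mean-oscillation estimates for martingales and quadratic backward stochastic differential equations (Kazamaki, 1994; Tevzadze, 2008). To our knowledge, its use as a self-concordance inequality is new.

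## 3. Understanding the Newton Step

### 3.1. Background

The entries of $H(x)$ change by a bounded factor when $x$ moves a bounded distance in the supremum norm. The classical Newton decrement is a weighted Euclidean norm, and converting it to the supremum norm costs a factor that depends on the dimension or the marginals. Box-constrained methods avoid the conversion by imposing the bound on the step. We instead use a norm in which the unconstrained step is already controlled. Two properties of $F$ are needed.

**Definition 3.1** (Markovian map). A $C^2$ map $G:\mathbb R^N\to\mathbb R^N$ with Jacobian $A(x)$ is *Markovian* if, at every $x$, there are $w_{ij}\ge0$ and $s_i\ge0$ such that for all $z$ and $i$,

$$(A(x)z)_i=\sum_{j\ne i}w_{ij}(z_i-z_j)+s_iz_i,$$

$$|\nabla^2G_i(x)[z,z]|\le\Gamma_i(z):=\sum_{j\ne i}w_{ij}(z_i-z_j)^2+s_iz_i^2.\tag{3}$$

It is *strictly Markovian* if $s=A(x)\mathbf 1>0$ at every $x$.

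The weights need not be symmetric, so $G$ need not be a gradient. Sums of Markovian maps are Markovian. The map (2) is Markovian for every $K\ge0$: its weights are the entries of $T(x)$, $s=0$, and (3) holds with equality. If $\mu>0$, $\psi'>0$ and $|\psi''|\le\psi'$, then $x\mapsto\mu\psi(x)$ is strictly Markovian.

### 3.2. A decrement in the supremum norm

Let $G$ be strictly Markovian. Then $A(x)^{-1}$ exists and has nonnegative entries (Lemma A.1). Define two norms and a decrement by

$$\|r\|_x^*=\big\|A(x)^{-1}|r|\big\|_\infty,\qquad \|z\|_x=\|A(x)z\|_x^*,\qquad\lambda(x)=\|G(x)\|_x^*.$$

The absolute value is taken before the system is solved. Since $|z|\le A^{-1}|Az|$, we have $\|z\|_\infty\le\|z\|_x$. These norms bound the second derivative with an absolute constant.

**Lemma 3.2.** *For all $x,y,z$, the vector $\nabla^2G(x)[y,z]=(\nabla^2G_i(x)[y,z])_i$ satisfies*

$$\|\nabla^2G(x)[y,z]\|_x^*\le2\|y\|_x\|z\|_x.$$

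The lemma also controls how fast the norms vary with $x$, which leads to the main result of this section.

**Theorem 3.3.** *Let $\nu=\|d\|_x<1/4$ and $r=G(x)+A(x)d$. Then*

$$\lambda(x+d)\le\frac{\|r\|_x^*}{\sqrt{1-4\nu}}+\Big(\frac{\nu}{1-4\nu}\Big)^2.$$

*In particular, an exact Newton step takes a decrement $\lambda<1/4$ to at most $(\lambda/(1-4\lambda))^2$.*

We call a step $d$ *admissible* at $x$ if $\|G(x)+A(x)d\|_x^*\le\lambda(x)/8$.

**Corollary 3.4.** *Suppose that $\lambda(x)\le1/12$. Then every admissible step satisfies $\lambda(x+d)\le0.43\,\lambda(x)$. Moreover, $G$ has a unique zero $y$, and $\|x-y\|_\infty\le2\lambda(x)$.*

### 3.3. Summary

The region $\lambda\le1/12$ plays the role of the quadratic convergence region of a self-concordant function. Its constants do not involve the dimension, the marginals or a spectral gap. It remains to find a short path along which the iterates can stay in this region.

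## 4. The Shifted Newton Method

### 4.1. Overview

Let $F$ be Markovian, $\mu>0$ a weight vector, and $\delta\in(0,1]$ a tolerance. For $\tau>0$, define

$$G_\tau(x)=F(x)+\mu\Big(\tau\sinh x+\frac\delta{16}\arctan x\Big).\tag{4}$$

Both $\sinh$ and $\arctan$ satisfy $|\psi''|\le\psi'$, so $G_\tau$ is strictly Markovian. Write $A_\tau$ for its Jacobian and $\lambda_\tau$ for its decrement. For OT,

$$A_\tau(x)=H(x)+\operatorname{diag}(s),\qquad s=\mu\Big(\tau\cosh x+\frac{\delta}{16(1+x^2)}\Big).\tag{5}$$

The method lowers $\tau$ geometrically and takes one step for each value.

---

**Algorithm 1** Shifted Newton method

**Input:** Markovian map $F$, weights $\mu>0$, tolerance $\delta\in(0,1]$

1. Set $x=0$, $\rho=\max\{1,\|F(0)/\mu\|_\infty\}$ and $\tau=25\rho$.
2. While $\tau e^{\|x\|_\infty}>\delta$: set $\tau\leftarrow0.96\,\tau$, and then add to $x$ an admissible step for $G_\tau$.
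3. Keeping $\tau$ fixed, take $\lceil\log_2(1/\delta)\rceil$ further admissible steps for $G_\tau$.
4. Return $x$.

---

The reason for using $\sinh$ is that it is dominated by its own derivative. The residual created by lowering $\tau$ is therefore a small multiple of the shift, however large $x$ is.

**Lemma 4.1.** *For every $x$ and $\theta\in(0,1)$, $\ \lambda_{(1-\theta)\tau}(x)\le(\lambda_\tau(x)+\theta)/(1-\theta)$.*

### 4.2. Sparsification

The exact step $-A_\tau^{-1}G_\tau$ is admissible. For OT, let $H_\Omega$ be obtained from $H$ by deleting the off-diagonal entries $-T_{ij}$ with $(i,j)\notin\Omega$ and keeping the diagonal.

**Proposition 4.2.** *Suppose that in each row and each column of $T$, the deleted entries sum to at most one eighth of the corresponding entry of $s$ in (5). Then $d=-(H_\Omega+\operatorname{diag}(s))^{-1}G_\tau(x)$ is admissible.*

For example, one may always delete every entry with

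$$\frac{T_{ij}}{a_ib_j}\le\frac{\tau}{8}+\frac{\delta}{128(1+\|x\|_\infty^2)}.$$

The $\arctan$ term in (4) is there to keep this threshold from becoming exponentially small in $R$.

### 4.3. Practical implementation

**Parameters** Algorithm 1 needs no estimate of the solution or of any eigenvalue.

**Inexact solves** For the map (2), the matrices (5) are symmetric and diagonally dominant. Appendix A.6 shows that it suffices to solve each system to a relative residual $\xi$, with $1/\xi$ polynomial in $N$, $\rho$, $\operatorname{osc}(x^*)$, $1/\delta$ and $1/\min_i\mu_i$. The condition numbers obey a bound of the same kind. Each step can therefore be carried out by a nearly-linear-time solver such as that of Kyng & Sachdeva (2016).

## 5. Convergence Analysis

We begin with the general statement.

**Theorem 5.1.** *Let $F$ be Markovian, and suppose that $F(x^*)=0$ and $2\|x^*\|_\infty\le D$. Then Algorithm 1 takes at most*

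$$25(D+\log\rho)+27\log(1/\delta)+85$$

*steps. All iterates satisfy $\|x\|_\infty\le D+1$. The output is within $2\delta/25$, in the supremum norm, of a point $y$ with $|F(y)|\le0.65\,\delta\mu$.*

For matrix scaling, this controls the relative error of each marginal separately.

**Corollary 5.2.** *Let $K\ge0$ be any matrix for which the map (2) has a zero $x^*$, and let $D=\operatorname{osc}(x^*)$. After at most $50D+27\log(1/\delta)+85$ steps, Algorithm 1 returns $x$ with*

$$|T(x)\mathbf 1-a|\le\delta a,\qquad|T(x)^T\mathbf 1-b|\le\delta b.$$

*For the kernel of problem (1), the number of steps is also at most $50R+27\log(1/\delta)+85$.*

A warm start can be absorbed into $K$, in which case $D$ is the oscillation of the initial error.

Since $R$ and $\log(1/\delta)$ are added, a tolerance that is exponentially small in $R$ costs only a constant factor. Such a tolerance brings the iterate into the region where the unshifted Newton method converges quadratically.

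**Theorem 5.3.** *Consider problem (1) with arbitrary $n,m,a,b$, and let $0<\varepsilon\le1/2$. Run Algorithm 1 with $\delta=e^{-4R}/176$. Then take $\lceil\log_2\log_2(1/\varepsilon)\rceil$ steps $x\leftarrow x+d$, where $H(x)d=-F(x)$. The result satisfies $\operatorname{osc}(x-x^*)\le\varepsilon$, and hence*

$$e^{-\varepsilon}T^*_{ij}\le T(x)_{ij}\le e^{\varepsilon}T^*_{ij}\quad\text{for all }i,j.$$

*The total number of linear systems solved is at most*

$$158R+226+\log_2\log_2(1/\varepsilon).$$

Theorem 5.1 also applies when there is no objective function. Consider a zero-sum stochastic game with $N$ states and finite action sets. At state $i$, the action pair $(k,l)$ gives reward $r_i(k,l)$ and leads to state $j$ with discounted probability $P_{ij}(k,l)$, where $\sum_jP_{ij}(k,l)\le\gamma<1$. The regularized Shapley operator is

$$S_i(V)=\max_p\min_q\Big\{\mathbb E_{p\otimes q}\Big[r_i+\sum_jP_{ij}V_j\Big]-\eta\,\mathrm{KL}(p)+\eta\,\mathrm{KL}(q)\Big\},$$

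where $\mathrm{KL}$ is the divergence from the uniform distribution. It is a $\gamma$-contraction in the supremum norm, with fixed point $V^*$.

**Corollary 5.4.** *The map $F(x)=x-S(\eta x)/\eta$ is Markovian. For $\varepsilon\in(0,1]$, Algorithm 1 with $\mu=\mathbf 1$ and $\delta=(1-\gamma)\varepsilon$ finds $x$ with $\|\eta x-V^*\|_\infty\le\eta\varepsilon$ in*

$$O\Big(1+\frac{\|V^*\|_\infty}\eta+\log\frac1{(1-\gamma)\varepsilon}\Big)$$

*steps.*

For games with bounded values, the horizon $1/(1-\gamma)$ thus enters only through its logarithm.

## 6. Lower Bounds

The first result answers the question of Wang & Qiu (2025) for SPLR itself. We use their dual objective $f$ and their Algorithm 1, whose shift is $\min\{\tau_{\max},\|\nabla f\|\}I$.

**Theorem 6.1.** *Fix $\tau_{\max}>0$ and the Wolfe constants $0<c_1<c_2<1$. For every integer $q\ge1$, there is an instance with $M=0$, $\eta=1$, $m=2$ and $\log\log n=O(q)$, together with a starting point satisfying $\|x_0-x^*\|_\infty=1$ and $f(x_0)-f^*<1$, on which every run of SPLR has*

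$$f(x_k)-f^*\ge1/25\qquad\text{for all }k\le q.$$

No entry of the Hessian is deleted on these instances. The obstruction is that a multiple of the identity ignores the different masses of the rows.

Next we consider the term linear in $D$. Any method whose steps are bounded in the supremum norm needs $\Omega(D)$ of them, an argument that He (2026b) applies to box-constrained Newton methods. On the class of Markovian maps, long steps and higher derivatives give almost no improvement.

**Theorem 6.2.** *Let $D$ be sufficiently large. Consider a randomized algorithm that chooses points adaptively and receives the value and all derivatives of $F$ at each one. Suppose that it finds $x$ with $\|F(x)\|_\infty\le1/D$, with probability at least $1/2$, for every smooth Markovian map that is $2$-Lipschitz in the supremum norm and has a zero with $2\|x^*\|_\infty\le D$. Then it uses $\Omega(D/\log\log D)$ points in the worst case, already in dimension $O(D\log D)$.*

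Theorem 5.1, with $\mu=\mathbf 1$ and $\delta=1/D$, solves the same task with $O(D)$ points.

## 7. Conclusion

A Newton method with a suitable diagonal shift solves entropic-regularized OT in a number of steps that is linear in $R$, doubly logarithmic in the accuracy, and independent of the sizes and the marginals. The shift also determines how much of the Hessian can safely be deleted.

Theorem 6.2 concerns the whole Markovian class, so it leaves open whether long steps can exploit the explicit form of (2). The constants in Algorithm 1 were chosen for the proof, and we have not tested the method numerically. Since the decrement costs only one more linear solve, it could be used to lower $\tau$ adaptively.

## A. Proofs of Theorems

### A.1. Technical Lemmas

**Lemma A.1** (Maximum principle). *Let $A$ have nonpositive off-diagonal entries and $s=A\mathbf 1>0$. Then $A$ is invertible, $A^{-1}\ge0$, and $|r|\le cs$ implies $A^{-1}|r|\le c\mathbf 1$. If $B$ is obtained by setting some off-diagonal entries of $A$ to zero, then $0\le B^{-1}\le A^{-1}$.*

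*Proof.* If the smallest entry $z_i$ of $z$ is negative, then $(Az)_i\le s_iz_i<0$. Thus $Az\ge0$ implies $z\ge0$, which gives invertibility and $A^{-1}\ge0$. The next claim follows from $A^{-1}s=\mathbf 1$. Finally, $B$ satisfies the same hypotheses, and $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}\ge0$. ∎

**Lemma A.2** (Comparison). *If $G$ is strictly Markovian and $G(y)\le G(z)$, then $y\le z$.*

*Proof.* We have $G(z)-G(y)=\bar A(z-y)$, where $\bar A$ is the average of the Jacobian over the segment. Apply Lemma A.1 to $\bar A$. ∎

**Lemma A.3.** *Let $L$ be the Laplacian of a bipartite graph with weights $W_{ij}\ge c\,a_ib_j$, where $c>0$. If $|Lz|\le\epsilon\mu$, then $\operatorname{osc}(z)\le4\epsilon/c$.*

*Proof.* Put $\omega=\operatorname{osc}(z)$ and $t=\epsilon/c$. Let $\bar z_a$ be the $a$-weighted mean of $z$ over rows, and $\bar z_b$ its $b$-weighted mean over columns. If the maximum of $z$ is attained at row $i$, then

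$$\epsilon a_i\ge(Lz)_i\ge ca_i(\max z-\bar z_b).$$

The same argument applies to a column and to the minimum. Hence $\omega\le2t+|\bar z_a-\bar z_b|$.

Subtract a constant from $z$ so that $\|z\|_\infty=\omega/2$. Jensen's inequality and $\sum_i\mu_i=2$ give $c(\bar z_a-\bar z_b)^2\le z^TLz\le\epsilon\omega$. Therefore $\omega\le2t+\sqrt{t\omega}$, which implies $\omega\le4t$. ∎

### A.2. Proofs of Lemma 3.2, Theorem 3.3 and Corollary 3.4

*Proof of Lemma 3.2.* Write $A=A(x)$. Since $2z_i(z_i-z_j)-(z_i^2-z_j^2)=(z_i-z_j)^2$, we have the identity

$$\Gamma(z)=2z\,(Az)-A(z^2).$$

Multiplying by the nonnegative matrix $A^{-1}$ gives

$$A^{-1}\Gamma(z)\le2\|z\|_\infty A^{-1}|Az|-z^2\le2\|z\|_x^2\,\mathbf 1.\tag{6}$$

By polarization and (3),

$$|\nabla^2G[y,z]|\le\tfrac14\big(\Gamma(y+z)+\Gamma(y-z)\big)=\tfrac12\big(\Gamma(y)+\Gamma(z)\big).$$

Together with (6), this proves the lemma when $\|y\|_x=\|z\|_x=1$. The general case follows by homogeneity. ∎

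*Proof of Theorem 3.3.* Assume $d\ne0$. Let a subscript $t\in[0,1]$ denote evaluation at $x+td$, and put $\nu_t=\|d\|_t$.

Fix a vector $p$, and let $w_t=A_t^{-1}|p|$. Then $\|w_t\|_\infty=\|w_t\|_t=\|p\|_t^*$, and

$$\dot w_t=-A_t^{-1}\nabla^2G_t[d,w_t].$$

Lemma 3.2 gives $\|\dot w_t\|_\infty\le2\nu_t\|p\|_t^*$. Writing $\partial^+$ for the upper right derivative in $t$, we obtain

$$\partial^+\|p\|_t^*\le2\nu_t\|p\|_t^*.\tag{7}$$

Next, $\nu_{t+h}\le\|A_td\|_{t+h}^*+\|(A_{t+h}-A_t)d\|_{t+h}^*$. By (7) and Lemma 3.2,

$$\partial^+\nu_t\le2\nu_t^2+\|\nabla^2G_t[d,d]\|_t^*\le4\nu_t^2.$$

Both $\nu_t$ and $\|p\|_t^*$ are Lipschitz in $t$, so these inequalities can be integrated. They yield

$$\nu_t\le\frac{\nu}{1-4t\nu},\qquad\|p\|_1^*\le\Big(\frac{1-4t\nu}{1-4\nu}\Big)^{1/2}\|p\|_t^*.\tag{8}$$

Taylor's formula reads $G(x+d)=r+\int_0^1(1-t)\nabla^2G_t[d,d]\,dt$. Applying (8) and Lemma 3.2,

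$$\lambda(x+d)\le\frac{\|r\|_x^*}{\sqrt{1-4\nu}}+\int_0^1\frac{2(1-t)\,\nu^2}{(1-4t\nu)^{3/2}(1-4\nu)^{1/2}}\,dt.$$

The integral is at most $\nu^2/(1-4\nu)^2$. For an exact step, $r=0$ and $\nu=\lambda(x)$. ∎

*Proof of Corollary 3.4.* Write $\lambda=\lambda(x)$. An admissible step has $\nu\le9\lambda/8$, so $1-4\nu\ge5/8$. Theorem 3.3 gives

$$\lambda(x+d)\le\Big(\tfrac18\sqrt{8/5}+\tfrac{81}{25}\lambda\Big)\lambda\le(0.16+0.27)\lambda.$$

The exact Newton iteration from $x$ therefore has steps of supremum norm at most $0.43^k\lambda$. It converges to a point $y$ within $2\lambda$ of $x$. By continuity $\lambda(y)=0$, so $G(y)=0$. Lemma A.2 gives uniqueness. ∎

### A.3. Proofs of Lemma 4.1 and Proposition 4.2

*Proof of Lemma 4.1.* All quantities are evaluated at $x$. Put $\tau'=(1-\theta)\tau$, $c=\tau\mu\cosh x$, $w=A_\tau^{-1}|G_\tau|$ and $\lambda=\|w\|_\infty$. Then $A_{\tau'}=A_\tau-\theta\operatorname{diag}(c)$ and $A_{\tau'}\mathbf 1\ge(1-\theta)c$. Since $|\sinh x|\le\cosh x$,

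$$|G_{\tau'}|\le|G_\tau|+\theta c=A_{\tau'}w+\theta c\,(w+\mathbf 1)\le A_{\tau'}w+\theta(1+\lambda)c.$$

Lemma A.1 now gives

$$\lambda_{\tau'}\le\lambda+\frac{\theta(1+\lambda)}{1-\theta}=\frac{\lambda+\theta}{1-\theta}.\qquad∎$$

*Proof of Proposition 4.2.* Let $E=H_\Omega-H\ge0$, so that $E\mathbf 1\le s/8$. By Lemma A.1,

$$|d|\le(A_\tau+E)^{-1}|G_\tau|\le A_\tau^{-1}|G_\tau|\le\lambda_\tau\mathbf 1.$$

The residual is $G_\tau+A_\tau d=-Ed$, and $|Ed|\le\lambda_\tau s/8$. Since $A_\tau\mathbf 1=s$, a second application of Lemma A.1 shows that $d$ is admissible. ∎

### A.4. Proofs of Theorem 5.1 and Corollary 5.2

*Proof of Theorem 5.1.* Initially $|G_\tau(0)|\le\rho\mu$ and $A_\tau(0)\mathbf 1\ge25\rho\mu$, so $\lambda_\tau(0)\le1/25$. Whenever the decrement is at most $1/25$, Lemma 4.1 with $\theta=1/25$ shows that it is at most $1/12$ after $\tau$ is lowered. The following step reduces it to at most $0.43/12<1/25$.

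By induction and Corollary 3.4, each $G_\tau$ that occurs has a zero $y_\tau$. Initially and after every step,

$$\lambda_\tau(x)\le1/25,\qquad\|x-y_\tau\|_\infty\le0.08.$$

To bound $y_\tau$, let $z=x^*+(D/2)\mathbf 1$, so that $0\le z\le D\mathbf 1$. The Jacobian of $F$ has nonnegative row sums, and hence $F(z)\ge F(x^*)=0$. The penalty in (4) is also nonnegative at $z$. Thus $G_\tau(z)\ge0$, and Lemma A.2 gives $y_\tau\le z$. The same argument with $x^*-(D/2)\mathbf 1$ gives the lower bound. Therefore $\|y_\tau\|_\infty\le D$ and $\|x\|_\infty\le D+0.08$.

After $k$ passes through line 2, we have $\tau\le25\rho e^{-k/25}$. The loop has ended once $\tau\le\delta e^{-D-0.08}$, so it makes at most $25(D+\log(\rho/\delta))+84$ passes. Line 3 adds at most $2\log(1/\delta)+1$ steps. This proves the count.

Let $y=y_\tau$ for the final value of $\tau$. The stopping rule gives $\tau e^{\|y\|_\infty}\le e^{0.08}\delta$, and so

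$$|F(y)|\le\Big(\frac{e^{0.08}}2+\frac\pi{32}\Big)\delta\mu\le0.65\,\delta\mu.$$

Each step in line 3 at least halves the decrement. At the output it is at most $\delta/25$, so $\|x-y\|_\infty\le2\delta/25$. ∎

*Proof of Corollary 5.2.* Add a constant to $x^*$ so that $2\|x^*\|_\infty=D$. Since $K\le e^DT(x^*)$, we have $\rho\le e^D$, and the first count follows from Theorem 5.1. The entries of $T(x)$ and $T(y)$ differ by factors within $e^{\pm0.16\delta}$. The marginal bounds then follow from

$$(1+0.65\delta)e^{0.16\delta}\le1+\delta,\qquad(1-0.65\delta)e^{-0.16\delta}\ge1-\delta\qquad(0<\delta\le1).$$

For problem (1), $K\le ab^T$ gives $\rho=1$. Normalize $x^*$ by $\sum_jb_je^{-v_j^*}=1$. The equations $F(x^*)=0$ give

$$u_i^*=-\log\sum_jb_je^{-v_j^*-M_{ij}/\eta}\in[0,R],\qquad v_j^*=\log\sum_ia_ie^{u_i^*-M_{ij}/\eta}\in[-R,R].\tag{9}$$

Thus Theorem 5.1 applies with $D=2R$. ∎

### A.5. Proof of Theorem 5.3

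By (9), $T^*_{ij}\ge e^{-2R}a_ib_j$. For a point $x$, put $\Delta=x-x^*$, $\omega=\operatorname{osc}(\Delta)$ and $z_{ij}=(u_i-u_i^*)-(v_j-v_j^*)$. Then $|z_{ij}|\le\omega$ and $T(x)_{ij}=T^*_{ij}e^{z_{ij}}$.

We first bound the error after Algorithm 1. We have $F(x)=L\Delta$, where $L$ is the bipartite Laplacian with weights

$$T^*_{ij}\,\frac{e^{z_{ij}}-1}{z_{ij}}\ge\frac{T^*_{ij}}{1+\omega},$$

and the quotient is read as $1$ at zero. Corollary 5.2 gives $|F(x)|\le\delta\mu$, so Lemma A.3 yields $\omega\le4\delta e^{2R}(1+\omega)$. Since $4\delta e^{2R}\le1/2$,

$$\omega\le8\delta e^{2R}=e^{-2R}/22.$$

The number of steps so far is at most $50R+27(4R+\log176)+85\le158R+225$.

Now consider an unshifted step from a point with $\omega\le1$. The system $H(x)d=-F(x)$ is solvable, because $\mathbf 1^TF(x)=0$ and $\mathbf 1$ spans the kernel of $H(x)$. We have $H(x)(\Delta+d)=H(x)\Delta-F(x)$. Up to sign, the entries of this vector are the row and column sums of

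$$T^*_{ij}\big(z_{ij}e^{z_{ij}}-e^{z_{ij}}+1\big).$$

For $|z|\le1$, we have $|ze^z-e^z+1|\le z^2\sum_{k\ge2}(k-1)/k!=z^2$. Hence $|H(x)(\Delta+d)|\le\omega^2\mu$. The weights of $H(x)$ are at least $e^{-2R-1}a_ib_j$, so Lemma A.3 gives

$$\operatorname{osc}(\Delta+d)\le11e^{2R}\omega^2.$$

The quantity $11e^{2R}\omega$ starts at no more than $1/2$, and each step replaces it by at most its square. After $k$ steps, $\omega\le2^{-2^k}$. ∎

### A.6. Accuracy of the linear solves

We work in the setting of Corollary 5.2. Let $Z(x)=\sum_{i,j}T(x)_{ij}$. The map $G_\tau$ is the gradient of the convex function

$$Z(x)-a^Tu+b^Tv+\sum_i\mu_i\Big(\tau(\cosh x_i-1)+\frac{\delta}{16}\int_0^{x_i}\arctan t\,dt\Big).$$

Comparing its values at $y_\tau$ and at $0$ gives

$$Z(y_\tau)+\tau\mu^T\cosh y_\tau\le1+\rho+2D+2\tau.$$

Each system is formed within distance $1/6$ of $y_\tau$, and $\tau\le25\rho$. Its largest diagonal entry $A_{\max}$ is therefore $O(\rho+D)$. By (5), its smallest row sum satisfies

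$$s_{\min}\ge\frac{\delta\min_i\mu_i}{16(1+(D+1)^2)}.$$

Its condition number is at most $2A_{\max}/s_{\min}$.

Lemma A.1 gives $\|r\|_x^*\le\|r\|_\infty/s_{\min}$. Also, $|G_\tau|=A_\tau w\le A_{\max}w$ for $w=A_\tau^{-1}|G_\tau|\ge0$, so $\lambda_\tau\ge\|G_\tau\|_\infty/A_{\max}$. A step is thus admissible whenever its residual satisfies $\|r\|\le\xi\|G_\tau\|$ with $\xi=s_{\min}/(8\sqrt N A_{\max})$. ∎

### A.7. Proof of Corollary 5.4

By rescaling, take $\eta=1$. The saddle point $(p,q)$ defining $S_i(x)$ is unique and interior. The objective is strongly concave in $p$ and strongly convex in $q$, so the implicit function theorem shows that $S_i$ is smooth. Its partial derivatives are $w_{ij}=\mathbb E_{p\otimes q}P_{ij}$. The Jacobian of $F$ thus has the required form, with $s_i=1-\sum_jw_{ij}$.

Fix $z$ and put $W=\sum_jP_{ij}z_j$, a function of the two actions. Freezing the strategy of one player at a time gives

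$$-\log\mathbb E_qe^{-t\mathbb E_pW}\le S_i(x+tz)-S_i(x)\le\log\mathbb E_pe^{t\mathbb E_qW}$$

for all real $t$, with equality at $t=0$. Comparing second derivatives at zero,

$$|\nabla^2S_i[z,z]|\le\operatorname{Var}_{p\otimes q}(W)\le\mathbb E_{p\otimes q}(W-z_i)^2\le\Gamma_i(z).$$

The last step is Jensen's inequality, with the missing probability $1-\sum_jP_{ij}$ assigned the value $0$. Hence $F$ is Markovian.

Since $F$ is $2$-Lipschitz, $\rho\le\max\{1,2\|x^*\|_\infty\}$. Theorem 5.1 gives the step count and $\|F(x)\|_\infty\le0.81\delta$. Finally, $\|x-x^*\|_\infty\le\|F(x)\|_\infty/(1-\gamma)\le\varepsilon$. ∎

### A.8. Proof of Theorem 6.1

In this proof we use the variables $x=(\alpha,\beta_1)$ of Wang & Qiu (2025), with $\beta_2=0$. Write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Let $\bar H_k$ be the sparsified Hessian plus the shift. SPLR takes Wolfe steps along $-B_k^{-1}g_k$, where $B_0=\bar H_0$. If $y_k^Ts_k>10^{-6}\|y_k\|^2$, then $B_{k+1}$ is the BFGS update of $\bar H_{k+1}$, and

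$$B_{k+1}^{-1}=V_k^T\bar H_{k+1}^{-1}V_k+\frac{s_ks_k^T}{y_k^Ts_k},\qquad V_k=I-\frac{y_ks_k^T}{y_k^Ts_k}.\tag{10}$$

Otherwise $B_{k+1}=\bar H_{k+1}$. Below, $C$ denotes constants that depend only on $c_1$, $c_2$ and $\tau_{\max}$.

**The instance.** Split the rows into $2q$ blocks of sizes $n_1,\dots,n_{2q}$, with $n_{j+1}=n_j^{20}$. Take $n_1$ to be $4q$ times a sufficiently large integer constant. Then $\log\log n=O(q)$. Rows in block $j$ have mass $a_i=1/(2qn_j)$, and $b=(1/2,1/2)$.

The optimum is $\alpha_i^*=\log(a_i/2)$, $\beta_1^*=0$. Start from $\beta_1=0$ and $\alpha_i=\alpha_i^*\pm1$, with each sign used on half of every block. With $\phi(z)=e^z-1-z$,

$$f(x)-f^*=\sum_{i,j}a_ib_j\,\phi(\alpha_i-\alpha_i^*+\beta_j).\tag{11}$$

The initial gap is $\cosh1-1<1$.

**Growth of the steps.** By Jensen's inequality, the gap is at least $Z-1-\log Z$, where $Z$ is the total mass of the current plan. Thus $Z\le4$ at every iterate. It follows that $\|g_k\|$, $\|y_k\|$ and $\|\bar H_k\|$ are at most $C$. Also $\|B_k\|\le\|\bar H_k\|+10^6\le C$.

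Put $\gamma_k=\min\{1,\|g_k\|\}$ and $Q_k=\max\{1,\|B_k^{-1}\|\}/\gamma_k$. The cosine of the angle between $s_k$ and $-g_k$ is at least $1/(\|B_k\|\|B_k^{-1}\|)$, so

$$\|s_k\|\le CQ_k\,(-g_k^Ts_k).$$

The two Wolfe conditions give $-g_k^Ts_k\le1/c_1$ and $y_k^Ts_k\ge(1-c_2)(-g_k^Ts_k)$. Hence both $\|s_k\|$ and $\|s_k\|/(y_k^Ts_k)$ are at most $CQ_k$. The shift gives $\|\bar H_k^{-1}\|\le C/\gamma_k$. Substituting into (10),

$$\|s_k\|\le CQ_k,\qquad Q_0\le C\gamma_0^{-2},\qquad Q_{k+1}\le CQ_k^2\gamma_{k+1}^{-2}.\tag{12}$$

**Induction.** We claim that for $0\le k\le q$,

$$\|x_k-x_0\|\le\sqrt{n_{k+1}}/8,\qquad Q_k\le n_{k+1}^6.$$

The first bound is trivial at $k=0$. Suppose that it holds at $k$, and that both bounds hold at earlier indices. At most $n_{k+1}/4$ coordinates have moved by more than $1/4$. Each half of block $k+1$ therefore contains a row that has moved by at most $1/4$.

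The sums of these two rows differ by a factor of at least $e^{3/2}>3$. One of them must differ from the common target $a_i$ by at least $a_i/2$. Thus

$$\gamma_k\ge\frac1{4qn_{k+1}}\ge n_{k+1}^{-2}.$$

With $n_0=1$, (12) gives $Q_k\le Cn_k^{12}n_{k+1}^4\le n_{k+1}^6$. If $k<q$, then

$$\|x_{k+1}-x_0\|\le\sqrt{n_{k+1}}/8+Cn_{k+1}^6\le n_{k+1}^{10}/8=\sqrt{n_{k+2}}/8.$$

This proves the claim.

For $k\le q$, at least three quarters of the rows in each of the last $q$ blocks consequently satisfy $|\alpha_i-\alpha_i^*|\ge3/4$. These blocks have total mass $1/2$. Keeping only the second column in (11),

$$f(x_k)-f^*\ge\tfrac12\cdot\tfrac34\cdot\tfrac12\,\phi(-3/4)>1/25.\qquad∎$$

### A.9. Proof of Theorem 6.2

We construct a chain of layers in which each query reveals only one new layer, following the usual pattern of oracle lower bounds (Nemirovski, 1994).

**Gates.** Call a smooth function $g$ a *gate* if, at every point, $\nabla g$ is a probability vector and

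$$|\nabla^2g[z,z]|\le\operatorname{Var}_{\nabla g}(z)\quad\text{for all }z.$$

Gates are $1$-Lipschitz in the supremum norm. By the chain rule and the law of total variance, a gate applied to gates is a gate. Coordinate projections are gates, as are $\operatorname{smax}(z)=\log\sum_ie^{z_i}$ and $\operatorname{smin}(z)=-\operatorname{smax}(-z)$.

Choose a smooth $\chi$ with $\chi=0$ on $(-\infty,0]$, $0\le\chi'\le1$, and $\chi'=1$ on $[1,\infty)$. Define

$$h(t)=\tfrac12\int_0^t\tanh(\chi(r)/2)\,dr.$$

Then $h=0$ on $(-\infty,0]$, $0\le h'<1/2$, and $0\le h''\le1/4-(h')^2$. Since $\chi(t)\ge t-1$, we also have $t/2-2\le h(t)\le\max\{t,0\}/2$. The bound on $h''$ shows that for $c\in\{-1,0,1\}$, the function

$$(U,L)\mapsto\tfrac12(U+L)+c\,h(U-L-2)$$

is a gate.

**The map.** Put $p=\lceil2\log_2D\rceil$ and $\Lambda=\lfloor(D/2-1)/(3+\log p)\rfloor$. Layer $\ell\in\{0,\dots,\Lambda\}$ has $2p$ coordinates $x_{\ell,k}^\pm$, $1\le k\le p$. Let $\pi^0=(1,\dots,1)$, and let $\pi^1,\dots,\pi^\Lambda$ be independent and uniform in $\{-1,1\}^p$.

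Say that $x$ *hits* layer $\ell$ if $\pi_k^\ell(x_{\ell,k}^+-x_{\ell,k}^-)>0$ for all $k$, and let $I_\ell(x)$ be the indicator of this event. Define

$$U_\ell=\operatorname{smin}_k\operatorname{smax}(x_{\ell,k}^+,x_{\ell,k}^-),\qquad L_\ell=\operatorname{smax}_k\operatorname{smin}(x_{\ell,k}^+,x_{\ell,k}^-),$$

$$F_{0,k}^\pm=x_{0,k}^\pm\mp D/2,\qquad F_{\ell+1,k}^\pm=x_{\ell+1,k}^\pm-\Big[\tfrac12(U_\ell+L_\ell)\pm I_\ell\,\pi_k^{\ell+1}\,h(U_\ell-L_\ell-2)\Big].$$

For every $k$, we have $U_\ell-L_\ell\le|x_{\ell,k}^+-x_{\ell,k}^-|+2\log2$. Since $2\log2<2$, the factor $h$ vanishes near every discontinuity of $I_\ell$. The bracket thus agrees with a gate near each point, and is itself a gate.

A variance is at most the second moment about any constant, so (3) holds. Hence $F$ is smooth, Markovian and $2$-Lipschitz.

**The solution.** The system is triangular. Its unique zero has $x_{\ell,k}^\pm=\pm\pi_k^\ell t_\ell$, where

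$$t_0=D/2,\qquad t_{\ell+1}=h\big(2\log(2\cosh t_\ell)-2\log p-2\big).$$

The bounds on $h$ give $t_\ell-3-\log p\le t_{\ell+1}\le t_\ell$. Thus $1\le t_\ell\le D/2$ in all layers.

If $\|F(x)\|_\infty\le1/D$, then the distance to the solution grows by at most $1/D$ per layer. In the last layer it is at most $(\Lambda+1)/D<1$. So any such $x$ hits layer $\Lambda$.

**The queries.** Fix the random choices of an algorithm that makes at most $\Lambda-1$ queries. Consider a modified run in which query $j$ is answered after replacing $I_\ell$ by zero for all $\ell\ge j$. Answer $j$ then depends only on $\pi^1,\dots,\pi^j$, and query $j$ only on $\pi^1,\dots,\pi^{j-1}$.

In this run, query $j$ hits a given layer $\ell\ge j$ with probability at most $2^{-p}$. The output hits layer $\Lambda$ with probability at most $2^{-p}$. If none of these events occurs, then each modified map agrees with $F$ near the corresponding query. The two runs then coincide, and the algorithm fails.

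The probability of success is therefore at most $\Lambda^22^{-p}\le1/36$. Averaging over the random choices of the algorithm gives a fixed instance with the same bound. Since $\Lambda=\Omega(D/\log\log D)$ and the dimension is $2p(\Lambda+1)=O(D\log D)$, the theorem follows. ∎
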